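# Approximating polynomially bounded solutions of Z-matrix complementarity problems in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible linear complementarity problem with a Z-matrix $A$ has a least solution. Let $V$ be the number of nonzero entries in the columns of $A$ indexed by its support. Suppose that the data are normalized, that $A$ is stored by columns, that the negative entries of the constant vector are listed, and that a bound $R$ on the least solution is given. We compute the least solution for a constant vector within $\varepsilon$ of the given one in an expected number $V^{1+\delta}\log^{O(1/\delta)}(2VR/\varepsilon)$ of arithmetic operations, for every $\delta\in(0,1]$. This is $V^{1+o(1)}$ when $R/\varepsilon$ is polynomial in $V$. The matrix need not be symmetric, invertible or an M-matrix. The proof rests on an inequality for invertible M-matrices, which allows the problem to be reduced to instances with much smaller support. Consequences are given for singular M-matrices of Markov chains, flow diffusion and personalized PageRank.

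*MSC:* 15B48, 90C33, 68Q25

*Keywords:* Z-matrix; Singular M-matrix; Linear complementarity problem; Least solution; Local algorithm

## 1. Introduction

Inequalities between real vectors or matrices are read entrywise. We write $x\circ y$ and $x/y$ for the entrywise product and quotient, $x^+$ and $x^-$ for the positive and negative parts of $x$, and $\operatorname{supp}x$ for its support. The vector of ones is $e$ and the $k$th unit vector is $e^k$. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm induced by it.

Let $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. A vector $x$ is *feasible* for the linear complementarity problem $LCP(A,q)$ if $x\ge0$ and $Ax+q\ge0$. It is a *solution* if also $x\circ(Ax+q)=0$. A *Z-matrix* is a square matrix with no positive entry off the diagonal. It is an *M-matrix* if it equals $sI-B$, where $B\ge0$ has spectral radius at most $s$. An invertible M-matrix has a nonnegative inverse, and its principal submatrices are again invertible M-matrices [3].

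For an invertible M-matrix, $LCP(A,q)$ has exactly one solution for each $q$. Jeyaraman and Sivakumar [12] asked what remains of this fact in the singular case. They answered in terms of solutions lying in the range of $A$, and obtained characterizations of symmetric and of normal M-matrices with "property c". Another substitute for the unique solution is available for every Z-matrix.

**Theorem 1.1.** *[8,9] Let $A$ be a Z-matrix. If $LCP(A,q)$ has a feasible vector, then it has a least feasible vector $x^*$, and $x^*$ is a solution.*

We call $x^*$ the *least solution*. Once its support is known, $x^*$ is obtained from a single linear system with an invertible M-matrix (Lemma 2.1). Such systems can be solved approximately in nearly linear time [1,6]. Our objective is to show that not knowing the support costs very little more.

Let us fix the model of computation. We count arithmetic operations, comparisons and memory accesses. The matrix is given by the lists of nonzero entries of its columns, together with their lengths. Entries of $q$ can be looked up, and the indices of its negative entries are listed. If $q\ge0$, then $x^*=0$, and we disregard this case. We write
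$$\mathcal T(V,\Lambda)=V\,\Lambda^{O(1)}\exp\!\big(O(\sqrt{\log V\,\log\Lambda})\big),$$
where $\Lambda\ge2$ and the implied constants are absolute. For every $\delta\in(0,1]$, this quantity is at most $V^{1+\delta}\Lambda^{O(1/\delta)}$.

**Theorem 1.2.** *Let $A$ be a Z-matrix with entries of modulus at most $1$, and let $q\ge-e$. Let $R\ge1$ and $0<\varepsilon\le\frac12$ be given, and suppose that $LCP(A,q)$ has a feasible vector of norm at most $R$. Let $V$ be the number of nonzero entries in the columns of $A$ indexed by $\operatorname{supp}x^*$. There is a randomized algorithm that reads no other column and returns a vector $x$ such that*

(a) *$0\le x\le x^*$;*

(b) *$x$ is the least solution of $LCP(A,\tilde q)$ for some $\tilde q$ with $q\le\tilde q\le q+\varepsilon e$.*

*Its expected number of operations is at most $\mathcal T\big(V,\log_2(2VR/\varepsilon)\big)$.*

In particular, if $A$ has $m$ nonzero entries and $R/\varepsilon$ is polynomial in $m$, then the cost is at most $m^{1+o(1)}$. Theorem 3.1 gives the corresponding result for $\|x-x^*\|\le\varepsilon$, given a bound on the inverse of the principal submatrix on $\operatorname{supp}x^*$.

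Let us review the closest earlier work. Chandrasekaran's method [4] enlarges a subset of $\operatorname{supp}x^*$ and solves a linear system after each enlargement. The total size of these systems can be quadratic in $V$ (Remark 2.1). Alternatively, Theorem 1.1 turns the problem into a linear program, which can be solved approximately in roughly the time needed to multiply two $n\times n$ matrices [7].

Faster methods are known under further assumptions on $A$. Chen, Peng and Wang [5] obtained nearly linear time for symmetric graph Laplacians. Vladu [16] gave an interior point method with about $n^{1/3}$ iterations for symmetric M-matrices. The recent method of Ma, Végh and Vladu [13] concerns sufficient matrices, and a Z-matrix need not be sufficient. All three methods process the whole matrix.

Methods whose cost is governed by the support have been studied for PageRank and flow diffusion [2,10,14]. Their bounds contain an additional power of a condition number or of the size of the support. A flow diffusion algorithm with cost nearly linear in the size of its output is asked for in [5, Section 1.4].

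We know of no published almost linear bound for general Z-matrices, even symmetric ones. Our bound also answers the question in [5] up to a subpolynomial factor, for unweighted graphs with polynomially bounded data and accuracy (Corollary 3.2).

The idea is to avoid solving a large system each time the known part of the support grows. We give each known index a tolerance and then solve the complementarity problem with these tolerances recursively. If the recursive problem has small support, it is cheap to solve, and the error falls by a constant factor. If its support is large, then many tolerances have been exceeded or many new indices have been found, and this can happen only a limited number of times. Theorem 2.1 provides tolerances for which both assertions hold.

Growing the support from below is Chandrasekaran's idea, and leaving small residuals untouched is the principle of the push method of [2]. Two-sided diagonal scalings of M-matrices are central to [1], and testing an equation against a logarithm is a classical device of Moser [15]. The choice of the tolerances and the resulting recursion appear to be new.

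Section 2 collects the required facts about Z-matrices, including Theorem 2.1. Section 3 presents the algorithm, its analysis and its consequences.

## 2. Z-matrices and subsolutions

### 2.1. The support of the least solution

Let $A$ be a Z-matrix for which $LCP(A,q)$ has a least solution $x^*\ne0$, and put $\sigma=\operatorname{supp}x^*$. The following fact is standard.

**Lemma 2.1.** *The principal submatrix $A_{\sigma\sigma}$ is an invertible M-matrix.*

**Proof.** Otherwise, the Perron–Frobenius theorem gives a nonzero $y\ge0$ with $A_{\sigma\sigma}y\le0$. Extend $y$ by zeros. Since $A$ is a Z-matrix, $Ay\le0$. Hence $x^*-ty$ is feasible for small $t>0$, which is impossible. □

For an index set $\alpha$, let $b_\alpha$ be the vector obtained from $b$ by replacing the entries outside $\alpha$ by zeros. For $\alpha\subseteq\sigma$, let $G_\alpha\ge0$ be the $n\times n$ matrix with $A_{\alpha\alpha}^{-1}$ in the rows and columns $\alpha$ and zeros elsewhere. Thus $G_\alpha Ax=x$ whenever $\operatorname{supp}x\subseteq\alpha$. Put $G=G_\sigma$, so that $x^*=-Gq$.

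Up to and including Theorem 3.1, we assume that
$$|a_{ij}|\le1\quad(i,j\in\sigma),\qquad q\ge-e,\qquad\|G\|\le\kappa,\tag{1}$$
where $\kappa\ge1$ is given. In particular, $x^*\le\kappa e$.

**Lemma 2.2.** *Let $\alpha\subseteq\beta\subseteq\sigma$ and $b,c\ge0$. Then the following hold:*

(a) *$b_\alpha\le G_\alpha b\le G_\beta b$.*

(b) *If $\operatorname{supp}b\subseteq\alpha$ and $G_\alpha b\le G_\alpha c$, then $Gb\le Gc$.*

**Proof.** For $i\in\alpha$, the $i$th diagonal entry of $A_{\alpha\alpha}A_{\alpha\alpha}^{-1}=I$ gives $1\le a_{ii}(G_\alpha)_{ii}\le(G_\alpha)_{ii}$. This proves the first inequality in (a).

Next, $(AG_\alpha b)_\beta=b_\alpha+(AG_\alpha b)_{\beta\setminus\alpha}$. Applying $G_\beta$, we get
$$G_\beta b_\alpha=(I+G_\beta C)\,G_\alpha b,$$
where $C\ge0$ agrees with $-A$ in the rows $\beta\setminus\alpha$ and the columns $\alpha$, and is zero elsewhere. The second inequality in (a) follows. Taking $\beta=\sigma$ and using the same identity for $c$, we obtain $Gb\le Gc_\alpha\le Gc$ in (b). □

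### 2.2. Subsolutions

The recursion will change the constant vector but not the matrix. We call $p\in\mathbb R^n$ *admissible* if $LCP(A,p)$ has a feasible vector $z\le x^*$. Thus $q$ is admissible. We call $x$ a *subsolution for $p$* if
$$x\ge0,\qquad\operatorname{supp}x\subseteq\sigma,\qquad x\circ(Ax+p)\le0.$$
Its *defect* is $r=(Ax+p)^-$, and its *active set* is $\operatorname{supp}x\cup\operatorname{supp}r$. The zero vector is a subsolution with defect $p^-$.

**Lemma 2.3.** *Let $p$ be admissible and let $x$ be a subsolution for $p$, with defect $r$ and active set $\alpha$. Then the following hold:*

(a) *$x\le z$ for every feasible vector $z$ of $LCP(A,p)$. Moreover, $\alpha\subseteq\sigma$ and $r\le\kappa e$.*

(b) *$x+G_\alpha r=-G_\alpha p$ and $Gr\le Gp^-$.*

(c) *For every $\theta\ge0$, the vector $p'=Ax+p+\theta$ is admissible. Let $y$ be a subsolution for $p'$, with defect $s$ and active set $\gamma$. Then $x+y$ is a subsolution for $p$. Its active set contains $\alpha\cup\gamma$, and its defect $r'$ satisfies*
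$$\theta_\gamma\le r'\le\theta+s.$$

**Proof.** (a): Let $\beta=\operatorname{supp}x$. We have $A(z-x)\ge0$ on $\beta$ and $z-x\ge0$ off $\beta$. As $A$ is a Z-matrix, $A\big((z-x)_\beta\big)\ge0$ on $\beta$. Applying $G_\beta$ gives $z\ge x$.

Now take a feasible $z\le x^*$. For every $i$,
$$-(Ax+p)_i\le(A(z-x))_i\le a_{ii}(z_i-x_i).$$
The right side vanishes for $i\notin\sigma$ and is at most $\kappa$ for $i\in\sigma$.

(b): We have $(Ax+p)_\alpha=-r$, and applying $G_\alpha$ gives the identity. Also $r\le p^--Ax$. This is clear on $\alpha$, while off $\alpha$ we have $r_i=0$ and $(Ax)_i\le0$. Hence $Gr\le Gp^--x\le Gp^-$.

(c): If $z\le x^*$ is feasible for $p$, then $z-x$ is feasible for $p'$. So $p'$ is admissible. We have
$$A(x+y)+p=(Ay+p')-\theta.$$
This vector is at least $-s-\theta$ everywhere and equals $-s-\theta$ on $\gamma$, which gives the bounds on $r'$. If $y_i=0$, then $(Ay)_i\le0$, so $(A(x+y)+p)_i\le(Ax+p)_i$. These two observations show that $x+y$ is a subsolution whose active set contains $\alpha\cup\gamma$. □

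### 2.3. An inequality for invertible M-matrices

The next result is the main tool of the paper. Its constant does not depend on the matrix.

**Theorem 2.1.** *Let $M$ be an invertible M-matrix. Let $v$ and $w$ be positive vectors with $Mv\ge0$, and put $u=M^{-T}(w/v)$. Then, for every index $k$,*
$$\big(M^{-1}(w/u)\big)_k\le\Big(1+\ln\frac{e^Tw}{w_k}\Big)v_k.$$

**Proof.** Note that $u>0$. For small $t>0$, the matrix $M-tee^T$ is an invertible M-matrix with a positive inverse. Keeping the vector $Mv$ fixed and letting $t\to0$, we see that it is enough to treat the case $M^{-1}>0$.

Let $S$ be the Z-matrix with entries $s_{ij}=u_im_{ij}v_j$. Its column sums and row sums are
$$S^Te=w,\qquad b:=Se=u\circ Mv\ge0.$$
Hence $e^Tb=e^Tw$. Put $z_j=(M^{-1})_{kj}/u_j>0$. The quantity to be estimated is $w^Tz$. We have $S^Tz=v_ke^k$, and so $b^Tz=v_k$.

Let $\lambda_j=\ln(z_j/z_k)$. Since $\lambda_k=0$,
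$$0=z^TS\lambda=\sum_iz_ib_i\lambda_i+\sum_{i,j}s_{ij}z_i(\lambda_j-\lambda_i).$$
Now $z_i(\lambda_j-\lambda_i)\le z_j-z_i$, and $s_{ij}\le0$ for $i\ne j$. The last sum is therefore at least
$$\sum_{i,j}s_{ij}(z_j-z_i)=w^Tz-v_k.$$
The numbers $z_ib_i/v_k$ are nonnegative and add up to one. By the concavity of the logarithm,
$$w^Tz\le v_k+\sum_iz_ib_i\ln\frac{z_k}{z_i}\le v_k+v_k\ln\frac{z_k\,e^Tw}{v_k}.$$
Finally, $u_k\ge(M^{-1})_{kk}w_k/v_k$, which says that $z_k\le v_k/w_k$. □

**Remark 2.1.** The logarithm cannot be removed. Let $M$ have order $n$, with $1$ on the diagonal, $-1$ just below it and zeros elsewhere. Take $v=w=e$. Then $u_j=n-j+1$, and the last entry of $M^{-1}(w/u)$ is $1+\frac12+\dots+\frac1n$. For the same matrix and $q=-e^1$, Chandrasekaran's method discovers one index at a time and solves systems of orders $1,2,\dots,n$.

### 2.4. Linear systems

We use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford, which builds on [6].

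**Theorem 2.2.** *[1] Let $M$ be an invertible M-matrix with $m$ nonzero entries, all of modulus at most $1$. Given $\nu\ge\max\{\|M^{-1}\|,\|M^{-T}\|\}$, a vector $b$ and $0<\xi\le\frac12$, one can compute $y$ with $\|My-b\|\le\xi\|b\|$ in an expected number $O\big(m\log^{O(1)}(2m\nu/\xi)\big)$ of operations.*

In [1] the residual is measured in the Euclidean norm, and the algorithm succeeds with high probability. To obtain the form above, divide $\xi$ by $\sqrt m$ and repeat the algorithm until its residual is small enough. This is the only source of randomness in the paper.

## 3. Computing the least solution

Let $w_i$ be the number of nonzero entries in column $i$ of $A$, and let $\operatorname{vol}(\alpha)=\sum_{i\in\alpha}w_i$. Then $w_i\ge1$ on $\sigma$, and $V=\operatorname{vol}(\sigma)$. Fix integers $K\ge2$ and $d\ge1$ and a number $0<\tau\le1$. Put
$$\eta=\frac1{2d(1+d\ln K)},\qquad N=\frac9\eta\Big(1+\ln\frac{2\kappa^2}\tau\Big).$$

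The following procedure takes a level $\ell\in\{0,\dots,d\}$ and an admissible vector $p$. It returns a vector together with one of the reports *done* and *overflow*.

**Procedure** $\mathrm{Grow}(\ell,p)$. Set $x=0$ and $f=p^-+\tau e$, and repeat the following steps.

1. Let $r$ be the defect and $\alpha$ the active set of $x$ for $p$. If $\alpha=\emptyset$, return $x$ with *done*. If $\operatorname{vol}(\alpha)\ge K^\ell$, return $x$ with *overflow*.

2. Compute $y\ge0$, supported in $\alpha$, such that
$$(Ay)_\alpha\le r,\qquad G_\alpha r-y\le\frac{\eta\tau}{4K}\,e.\tag{2}$$

3. Let $v=G_\alpha f$ and $u=G_\alpha^T(w/v)$, where the quotient is taken on $\alpha$. Compute $\theta$, supported in $\alpha$, such that
$$\frac{\eta w_i}{2u_i}\le\theta_i\le\frac{\eta w_i}{u_i}\qquad(i\in\alpha).\tag{3}$$

4. Let $y'$ be the vector returned by $\mathrm{Grow}\big(\ell-1,\;A(x+y)+p+\theta\big)$, and replace $x$ by $x+y+y'$. If that call reported *done*, return $x$ with *done*.

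An execution of Steps 2–4 is a *round* at level $\ell$. The vector $f$ stays fixed during a call. At level $0$, the procedure stops in Step 1. The vectors $v$ and $u$ need not be computed exactly, as Lemma 3.3 will show.

Applying Theorem 2.1 to $A_{\alpha\alpha}$ and using $\operatorname{vol}(\alpha)<K^d$, we see that the tolerances $\theta$ satisfy
$$G_\alpha\theta\le\frac1{2d}\,v.\tag{4}$$

We first bound the number of rounds.

**Lemma 3.1.** *For admissible $p$, the call $\mathrm{Grow}(\ell,p)$ performs at most $KN$ rounds at level $\ell$ and returns a subsolution for $p$. If it reports overflow, then the active set of this subsolution has volume at least $K^\ell$.*

**Proof.** We use induction on $\ell$, the case $\ell=0$ being clear. By (2), $y$ is a subsolution for $Ax+p$. Apply Lemma 2.3(c), first to $y$ with zero tolerance and then to $y'$ with tolerance $\theta$. It shows that the recursive call receives an admissible vector, that $x$ remains a subsolution for $p$, and that its active set does not shrink. The assertion about overflow follows from Step 1.

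It remains to count the rounds. For $\alpha\subseteq\sigma$, Lemmas 2.2(a) and 2.3(a) give
$$\tau\le(G_\alpha f)_i\le2\kappa^2\qquad(i\in\alpha).\tag{5}$$
Define
$$\Phi(\alpha)=\sum_{i\in\alpha}w_i\Big(1+\ln\frac{(G_\alpha f)_i}\tau\Big).$$
At the beginning of each round,
$$0\le\Phi(\alpha)\le K^\ell\big(1+\ln(2\kappa^2/\tau)\big).\tag{6}$$

Consider a round whose recursive call reports overflow. Let $\gamma$ be the active set of $y'$ in that call, so that $\operatorname{vol}(\gamma)\ge K^{\ell-1}$. Let $x'=x+y+y'$ have defect $r'$ and active set $\beta$ for $p$. By Lemma 2.3(c),
$$\beta\supseteq\alpha\cup\gamma,\qquad r'\ge\theta_\gamma.$$
Put $v'=G_\beta f\ge v$. Since $f+p\ge0$, we have $(G_\beta-G_\alpha)(f+p)\ge0$. Hence Lemma 2.3(b) and (2) yield
$$\begin{aligned}
v'-v&\ge-G_\beta p+G_\alpha p\\
&=(x'+G_\beta r')-(x+G_\alpha r)\\
&\ge G_\alpha\theta_\gamma-(G_\alpha r-y)\\
&\ge G_\alpha\theta_\gamma-\frac{\eta\tau}{4K}\,e.
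\end{aligned}$$

For $i\in\alpha$, put $h_i=(G_\alpha\theta_\gamma)_i/v_i$. By (4), $0\le h_i\le1$. We have $v_i'\ge v_i\ge\tau$, and $\ln(1+t)\ge t/2$ for $t\in[0,1]$. Therefore
$$\ln\frac{v_i'}{v_i}\ge\frac12\Big(h_i-\frac\eta{4K}\Big).$$
The definition of $u$ and the lower bound in (3) give
$$\sum_{i\in\alpha}w_ih_i=u^T\theta_\gamma\ge\frac\eta2\operatorname{vol}(\gamma\cap\alpha).$$
Each index $i\in\beta\setminus\alpha$ contributes at least $w_i$ to $\Phi(\beta)$. Consequently,
$$\Phi(\beta)-\Phi(\alpha)\ge\frac\eta4\operatorname{vol}(\gamma\cap\alpha)+\operatorname{vol}(\gamma\setminus\alpha)-\frac\eta{8K}\operatorname{vol}(\alpha)\ge\frac\eta8K^{\ell-1}.$$

Every round other than the last is of this kind. By (6), the number of rounds is at most
$$1+\frac{8K}\eta\Big(1+\ln\frac{2\kappa^2}\tau\Big)\le KN.\qquad\square$$

Next, we show that the report *done* certifies a reduction of the defect. The defect is measured through $G$, which the algorithm does not know.

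**Lemma 3.2.** *Let $p$ be admissible. If $\mathrm{Grow}(\ell,p)$ reports done, then the defect $r'$ of the returned vector satisfies*
$$\|Gr'\|\le\frac\ell{2d}\big(\|Gp^-\|+\kappa\tau\big).$$

**Proof.** We use induction on $\ell$. If the report is made in Step 1, then $r'=0$. Otherwise, consider the last round. Put $p'=A(x+y)+p+\theta$, and let $s$ be the defect of $y'$ for $p'$. By Lemma 2.3(c), $r'\le\theta+s$.

By (4) and Lemma 2.2(b), $G\theta\le\frac1{2d}Gf$. Hence
$$\|G\theta\|\le\frac1{2d}\big(\|Gp^-\|+\kappa\tau\big).$$
The vector $(p')^-$ is at most the defect of the subsolution $x+y$ for $p$. So $G(p')^-\le Gp^-$ by Lemma 2.3(b), and the induction hypothesis gives
$$\|Gs\|\le\frac{\ell-1}{2d}\big(\|Gp^-\|+\kappa\tau\big).$$
Adding the two estimates completes the proof. □

We now turn to the cost of a round. Sparse vectors are kept in balanced search trees. Each has at most $V$ nonzero entries, so an access costs $O(\log(2V))$ operations. The argument $p$ of a call is never copied. It is represented as $q$ plus at most $d+1$ sparse vectors held by the callers, and it is accompanied by the list of its negative entries. The vector $f$ is evaluated only on $\alpha$.

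**Lemma 3.3.** *A round at level $\ell$, together with the execution of Step 1 that follows it, can be carried out in an expected number*
$$O\big(K^\ell\log^{O(1)}(2VK^d\kappa/\tau)\big)$$
*of operations. This count includes the first execution of Step 1 in the recursive call and excludes the rest of that call. Only columns indexed by $\sigma$ are read.*

**Proof.** The matrix $A_{\alpha\alpha}$ has fewer than $K^\ell$ nonzero entries. Also $\|G_\alpha\|\le\kappa$ and $\|G_\alpha^T\|\le K^d\kappa$. We use Theorem 2.2 three times.

For Step 2, put $\zeta=\eta\tau/(4K\kappa)$. Solve the system on $\alpha$ with right side $r-\frac\zeta2e$, with residual at most $\zeta/2$. This gives $\hat y$, supported in $\alpha$, such that
$$r-\zeta e\le A\hat y\le r\quad\text{on }\alpha.$$
Take $y=\hat y^+$. Then $G_\alpha r-y\le G_\alpha r-\hat y\le\kappa\zeta e$. Let $i\in\alpha$. If $\hat y_i\ge0$, then $(Ay)_i\le(A\hat y)_i\le r_i$. If $\hat y_i<0$, then $(Ay)_i\le0\le r_i$. Thus (2) holds.

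For Step 3, compute $\tilde v$ within ten percent of $v$ in every entry. Then compute $\tilde u$ within ten percent of $G_\alpha^T(w/\tilde v)$ in every entry. Since $G_\alpha^T\ge0$, we have $\frac9{11}u\le\tilde u\le\frac{11}9u$. Hence $\theta=\frac45\eta\,w/\tilde u$ satisfies (3).

By (5) and $(G_\alpha)_{ii}\ge1$, the entries on $\alpha$ of the two vectors being approximated are at least $\tau$ and $1/(3\kappa^2)$, respectively. The norms of all three right sides are polynomial in $K^d\kappa/\tau$. Thus Theorem 2.2 is needed only with $1/\xi$ polynomial in $K^d\kappa/\tau$.

Finally, we account for the remaining operations. By induction on $\ell$, the support of $x$ in a call at level $\ell$ always has volume at most $K^\ell+\dots+K\le2K^\ell$. So $Ax$ is formed with $O(K^\ell)$ accesses, from columns indexed by $\sigma$. The negative entries of $Ax+p$ lie in $\operatorname{supp}p^-\cup\operatorname{supp}(Ax)$. This set has $O(K^\ell)$ elements, because $\operatorname{supp}p^-\subseteq\alpha$. The same applies to the vector passed to the recursive call, whose first execution of Step 1 only scans the list of negative entries. □

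We can now prove the main result in its forward error form.

**Theorem 3.1.** *Let $A$ be a Z-matrix for which $LCP(A,q)$ has a least solution $x^*\ne0$, with support $\sigma$. Assume (1), and let $\kappa$ and $0<\varepsilon\le\frac12$ be given. There is a randomized algorithm that reads only the columns indexed by $\sigma$ and returns $x$ with*
$$0\le x\le x^*,\qquad\|x-x^*\|\le\varepsilon,\qquad Ax+q\ge-\varepsilon e,\qquad x\circ(Ax+q)\le0.$$
*Its expected number of operations is at most $\mathcal T(V,\Lambda)$, where $V=\operatorname{vol}(\sigma)$ and $\Lambda=\log_2(2V\kappa/\varepsilon)$. Neither $\sigma$ nor $V$ has to be known.*

**Proof.** Put $\tau=\varepsilon/(2\kappa)$. For $U=2,4,8,\dots$ we make a trial with
$$\Lambda_U=\log_2\frac{2U\kappa}\varepsilon,\qquad d=\Big\lceil\sqrt{\ln U/\ln\Lambda_U}\,\Big\rceil,\qquad K=\lceil U^{1/d}\rceil.$$
A trial starts from $x=0$ and performs $\lceil\log_2(1/\tau)\rceil$ updates. Each update adds to $x$ the vector returned by $\mathrm{Grow}(d,Ax+q)$. If one of these calls reports overflow, we pass to the next trial. If none does, we return $x$.

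By Lemmas 2.3(c) and 3.1, $x$ is always a subsolution for $q$. All active sets lie in $\sigma$, so no call at level $d$ reports overflow once $U>V$. Hence the last trial has $U\le2V$.

In the last trial, the defect $r$ of $x$ initially satisfies $\|Gr\|\le\kappa$. By Lemma 3.2, each update replaces $\|Gr\|$ by at most $\frac12(\|Gr\|+\kappa\tau)$. At the end, therefore, $\|Gr\|\le2\kappa\tau=\varepsilon$. Lemmas 2.2(a) and 2.3(a) now give
$$r\le Gr\le\varepsilon e,\qquad0\le x^*-x=-G(Ax+q)\le Gr\le\varepsilon e.$$
This proves the assertions about $x$.

By Lemma 3.1, a call at level $d$ leads to at most $(KN)^{d-\ell+1}$ rounds at level $\ell$. By Lemma 3.3, their total expected cost is at most
$$\Lambda^{O(1)}\sum_{\ell=1}^d(KN)^{d-\ell+1}K^\ell\le\Lambda^{O(1)}K^{d+1}N^d.$$
Here we have used $d\le\Lambda_U$ and $K\le2U^{1/d}$, which give $\log(K^d)=O(\Lambda_U)$. They also give $N=O(\Lambda_U^3)$. By the choice of $d$,
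$$K^{d+1}N^d\le U^{1+1/d}\Lambda_U^{O(d)}\le U\Lambda_U^{O(1)}\exp\!\big(O(\sqrt{\ln U\,\ln\Lambda_U})\big).$$
Preparing a call at level $d$ and executing its first step cost $V\Lambda^{O(1)}$ operations. There are $O(\Lambda^2)$ such calls in all trials together, and the bound follows. □

A small perturbation of $q$ removes the need for a bound on the inverse.

**Proof of Theorem 1.2.** Put $q'=q+\frac\varepsilon2e$. The negative entries of $q$ lie in $\operatorname{supp}x^*$, so those of $q'$ are found in $O(V)$ operations. If there are none, return $x=0$ and take $\tilde q=q'$.

Otherwise, let $x'$ be the least solution of $LCP(A,q')$ and let $\sigma'$ be its support. Since $x^*$ is feasible for $q'$, we have $x'\le x^*\le Re$. On $\sigma'$ we have $A(x^*-x')\ge\frac\varepsilon2e$. This remains true when the entries of $x^*-x'$ outside $\sigma'$ are replaced by zeros, because $A$ is a Z-matrix. Multiplying by the nonnegative matrix $A_{\sigma'\sigma'}^{-1}$, we get
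$$\|A_{\sigma'\sigma'}^{-1}\|\le2R/\varepsilon.$$

Apply Theorem 3.1 to $q'$, with $\kappa=2R/\varepsilon$ and accuracy $\varepsilon/2$. The cost is as stated. The output satisfies
$$0\le x\le x^*,\qquad Ax+q\ge-\varepsilon e,\qquad x\circ(Ax+q)\le0.$$
Put $\tilde q=q+(Ax+q)^-$. Then $q\le\tilde q\le q+\varepsilon e$, and $x$ solves $LCP(A,\tilde q)$. It is the least solution by Lemma 2.3(a). □

We next consider singular M-matrices. For a stochastic matrix $T$, the matrix $A=I-T$ is an M-matrix with "property c", and so its group inverse $A^\#$ exists [3,12]. No irreducibility or symmetry is assumed below.

**Corollary 3.1.** *Let $T$ be stochastic and $A=I-T$. Let $q=Ag+c$, where $c\ge0$ and $q\ge-e$. Then Theorem 1.2 applies with any given $R\ge\max\{1,2\|g\|\}$. If $q$ lies in the range of $A$, one may take $g=A^\#q$.*

**Proof.** Since $Ae=0$, the vector $\|g\|e-g$ is feasible. If $q$ lies in the range of $A$, then $q=AA^\#q$. □

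Here $x^*+g$ is the least vector $y$ with $y\ge g$ and $y\ge Ty-c$. This is the value of the undiscounted optimal stopping problem with reward $g$ and running cost $c$. The algorithm gives the exact value for a running cost between $c$ and $c+\varepsilon e$. The bound on its cost does not involve the mixing time of the chain.

Our second consequence concerns the flow diffusion problem of [5,10]. In the next two results, graphs are given by adjacency lists, and $\deg$ denotes the vector of degrees, or of out-degrees in the directed case.

**Corollary 3.2.** *Let $L$ be the Laplacian of a connected, unweighted, undirected simple graph. Let $s\ge0$ be given by its nonzero entries, and suppose that $\mu=e^Ts$ satisfies $1\le\mu\le e^T\deg$. Let $x^*\ne0$ be the least solution of $LCP(L,\deg-s)$, and let $D$ be the sum of the degrees on its support. Then $D\le\mu$. For $0<\varepsilon\le\frac12$, a vector within $\varepsilon$ of $x^*$ can be computed in an expected number*
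$$O(|\operatorname{supp}s|)+\mathcal T\big(D,\log_2(2\mu/\varepsilon)\big)$$
*of operations.*

**Proof.** The problem is feasible, because the range of $L$ consists of all vectors with zero sum and $Le=0$. The vector $s-Lx^*$ equals $\deg$ on $\sigma$, is nonnegative elsewhere, and has sum $\mu$. Hence $|\sigma|\le D\le\mu$ and $V\le2D$.

The diagonal entries of the positive definite matrix $L_{\sigma\sigma}^{-1}$ are effective resistances to the complement of $\sigma$. They are at most $|\sigma|$, and hence so are all its entries. Thus (1) holds for $A=L/\mu$ and $q=(\deg-s)/\mu$, with $\kappa=\mu^3$. Now apply Theorem 3.1. □

For the last consequence, let $P$ be the transition matrix of the simple random walk on a directed graph with positive out-degrees. For $0<a<1$, the personalized PageRank vector of $b$ is
$$\operatorname{pr}(b)=a\big(I-(1-a)P^T\big)^{-1}b.$$

**Corollary 3.3.** *For any vertex $k$ and $0<\rho\le\frac12$, one can compute nonnegative vectors $y$ and $b$ with*
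$$\operatorname{pr}(e^k)=y+\operatorname{pr}(b),\qquad b\le2\rho\deg,$$
*in an expected number $\mathcal T\big(1/\rho,\log_2(2/(a\rho))\big)$ of operations.*

**Proof.** Take the invertible M-matrix $A=I-(1-a)P^T$ and $q=\rho\deg-e^k$. If $q\ge0$, then $y=0$ and $b=e^k$ will do.

Otherwise, the vector $e^k-Ax^*$ is nonnegative, equals $\rho\deg$ on $\sigma$, and has sum $1-a\,e^Tx^*\le1$. So $|\sigma|\le1/\rho$ and $V\le2/\rho$. The entries of $G$ are at most $1/a$, and we may take $\kappa=1/(a\rho)$.

Apply Theorem 3.1 with $\varepsilon=\rho$, and put
$$y=ax,\qquad b=e^k-Ax=\rho\deg-(Ax+q).$$
The required identity holds, and $b\le2\rho\deg$. If $x_i>0$, then $b_i\ge\rho\deg_i$. If $x_i=0$, then $b_i\ge-(Ax)_i\ge0$. □

This is the notion of approximation used in [2], where the cost is $O(1/(a\rho))$. For undirected graphs, Fountoulakis and Yang [11] asked whether a cost of about $1/(\sqrt a\,\rho)$ can be attained. As $\rho\to0$, our bound is smaller than this whenever $a$ is at most a fixed positive power of $\rho$. It gives no improvement for constant $a$.

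**Remark 3.1.** The results above concern approximate solutions and count arithmetic operations. They give neither a strongly polynomial bound nor a bound on bit operations. We do not know whether the factor $\exp(O(\sqrt{\log V\log\Lambda}))$ can be replaced by a fixed power of $\Lambda$.
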